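# On the Computational Complexity of the Distance to the Boundary of the Completely Positive Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The membership problems for the copositive cone and for its dual, the completely positive cone, are known to be $\mathcal{NP}$-hard, and their weak versions are polynomial time equivalent. In this paper we ask how hard it is to find out how deep inside these cones a matrix lies, that is, to find its Frobenius distance to the boundary. Here the two cones behave differently. For the copositive cone, comparing this distance with a given number is co-$\mathcal{NP}$-complete. For the completely positive cone of order $n$, we prove that the promise problem of approximating it within a factor $n^{1/2-\varepsilon}$ is $\Pi_2^p$-complete for every fixed $0<\varepsilon<\frac12$. We also prove that for the factor $10\lceil\sqrt n\rceil$ the problem is in $\mathcal{NP}$. The exponent $\frac12$ is therefore best possible unless the polynomial hierarchy collapses.

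## 1 Introduction

Many combinatorial and quadratic optimisation problems can be written as linear problems over the copositive or the completely positive cone, see for example Burer (2009) [2]. A symmetric matrix $Y$ is copositive if $x^{\mathsf T}Yx\ge0$ for every nonnegative vector $x$, and a matrix is completely positive if it equals $FF^{\mathsf T}$ for an entrywise nonnegative $F$. These matrices form mutually dual proper cones, denoted by $\mathcal C$ and $\mathcal C^*$ respectively.

Murty and Kabadi (1987) [13] proved that testing copositivity is co-$\mathcal{NP}$-complete. Dickinson and Gijben (2014) [4] proved that testing complete positivity is $\mathcal{NP}$-hard, and that the same holds for weak membership of both cones. Friedland and Lim (2016) [8] then showed that, given suitable interior points, the weak membership problems for any proper cone and its dual are Turing reducible to each other. From this point of view the two cones are equally difficult.

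Weak membership of a cone $K$ is defined through two auxiliary sets. The outer set $\mathrm S(K,\delta)$ contains the points within distance $\delta$ of $K$, and the inner set $\mathrm S(K,-\delta)$ contains the points that stay in $K$ under every perturbation of norm at most $\delta$. The analysis in [4] involves these sets for both cones, but only as tolerances. We ask how hard it is to recognise the sets themselves. For the inner sets this means computing the distance to the boundary, which we call the *depth*. It is the quantity of interest when a matrix is only known up to an error and we wish to be sure that it lies in the cone.

We will see that three of the four sets give problems on the first level of the polynomial hierarchy, with an arbitrarily small gap allowed for the outer sets. The exception is $\mathrm S(\mathcal C^*,-\delta)$. Our main result, Theorem 7.5, is that approximating depth in $\mathcal C^*$ within a factor $n^{1/2-\varepsilon}$ is $\Pi_2^p$-complete under many-one reductions, whereas for the factor $10\lceil\sqrt n\rceil$ the problem is in $\mathcal{NP}$. In particular, unless the polynomial hierarchy collapses, no polynomial time algorithm achieves the first factor, even with weak membership oracles for both cones.

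The interior of $\mathcal C^*$ was characterised by Dür and Still (2008) [5] and Dickinson (2010) [3]. Zhou and Fan (2015) [17] gave a semidefinite algorithm for checking it, which measures how far a matrix can move in one prescribed direction. To our knowledge, the best lower bound previously available for the depth was the $\mathcal{NP}$-hardness that follows from [4].

Two ideas in our reduction come from elsewhere. Dispersers and list-decodable codes were used to prove inapproximability on higher levels of the hierarchy by Umans (1999) [16] and by Mossel and Umans (2002) [12]. The latter also found a drop in complexity at a critical approximation factor, in their case for the VC dimension. Secondly, we mask a witness so that any two of its pieces have a known distribution. This technique comes from zero-knowledge proofs, see Dwork et al. (1993) [6]. It was used for hardness results by Feige and Kilian (1998) [7] and, for a quantum marginal problem, by Broadbent and Grilo (2022) [1]. Our main work lies in producing a matrix that tolerates perturbations of all of its entries, while keeping its order small enough to obtain the exponent $\frac12$.

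Sections 2 and 3 contain notation, definitions and basic lemmas. We treat the copositive cone in Section 4 and prove the upper bounds for the completely positive cone in Section 5. Section 6 gives a general embedding into $\mathcal C^*$, which is applied in Section 7 to prove hardness.

## 2 Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$. The subscripts $+$ and $++$ indicate nonnegative and strictly positive entries. The identity matrix, the all-ones matrix, the all-ones vector and the unit vectors are $I$, $E$, $e$ and $e_i$. The block diagonal matrix with blocks $X$ and $Y$ is $X\oplus Y$. Vectors carry the Euclidean norm, and matrices carry the trace inner product and the Frobenius norm. The field with $q$ elements is $\mathbb F_q$, and $\mathbb E$ denotes expectation.

A symmetric matrix $X$ is diagonally dominant if $X_{ii}\ge\sum_{j\ne i}|X_{ij}|$ for all $i$.

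A promise problem belongs to a complexity class if some language in the class contains all of its yes-instances and none of its no-instances. The class $\Pi_2^p$ is the universal class on the second level of the polynomial hierarchy. Deciding whether a Boolean formula $\varphi$ satisfies $\forall a\,\exists w\ \varphi(a,w)$ is complete for it, see Stockmeyer (1976) [14].

## 3 Depth Problems for Convex Cones

We use the following sets from Grötschel, Lovász and Schrijver (1988) [9].

**Definition 3.1.** For a proper cone $K\subseteq\mathcal S^n$ and $\delta\ge0$, let
$$\mathrm S(K,\delta):=\{X+V\mid X\in K,\ \|V\|\le\delta\},\qquad \mathrm S(K,-\delta):=\{X\mid X+V\in K\text{ whenever }\|V\|\le\delta\},$$
where $V$ ranges over $\mathcal S^n$. The *depth* of $X\in K$ is the largest $\delta\ge0$ with $X\in\mathrm S(K,-\delta)$.

Given rational $X$ and $\delta>0$, the weak membership problem asks for a correct assertion that $X\in\mathrm S(K,\delta)$ or that $X\notin\mathrm S(K,-\delta)$. We study the following problem instead.

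**Definition 3.2. The Depth Problem (DEPTH$_g$).** Let $g=g(n)\ge1$. An instance consists of a rational $X\in\mathcal S^n$ and $\delta\in\mathbb Q_{++}$. It is

1. a yes-instance if $X\in\mathrm S(K,-g\delta)$, and
2. a no-instance if $X\notin\mathrm S(K,-\delta)$.

For $g=1$ this is strong membership of the inner set. Any algorithm that approximates the depth within a factor $g$ solves DEPTH$_g$ for matrices in $K$.

**Lemma 3.3.** *We have $X\in\mathrm S(K,-\delta)$ if and only if $\langle X,Y\rangle\ge\delta\|Y\|$ for all $Y\in K^*$.*

*Proof.* We have $X+V\in K$ if and only if $\langle X+V,Y\rangle\ge0$ for all $Y\in K^*$. The minimum of $\langle V,Y\rangle$ over $\|V\|\le\delta$ is $-\delta\|Y\|$. □

**Lemma 3.4.** *The matrix $A_n:=E+2nI$ satisfies $A_n\in\mathrm S(\mathcal C^*,-1)$ and $\|A_n\|\le3n^2$.*

*Proof.* If $\|V\|\le1$, then the off-diagonal entries of $A_n+V$ lie in $[0,2]$ and its diagonal entries are at least $2n$. Nonnegative diagonally dominant matrices are completely positive by Kaykobad (1987) [11]. The norm bound follows from the triangle inequality. □

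**Lemma 3.5.** *Let $R,\eta\in\mathbb Q_{++}$ and let $Z\in\mathcal C^*$ have order $n$ and norm at most $R$. Then $\|Z-FF^{\mathsf T}\|\le\eta$ for some nonnegative rational $F$ whose encoding length is polynomial in $n$ and in the encoding lengths of $R$ and $\eta$.*

*Proof.* By Carathéodory's theorem, $Z$ has a nonnegative factor with at most $\frac12n(n+1)$ columns. Its entries are at most $\sqrt R$. We round them down to multiples of $\eta/(4n^3(R+1))$, which changes each entry of the product by at most $\eta/n$. □

## 4 The Copositive Cone

For the copositive cone, the depth can be found by looking in a single direction.

**Theorem 4.1.** *We have $\mathrm S(\mathcal C,-\delta)=\delta I+\mathcal C$. Consequently DEPTH$_1$ for the copositive cone is co-$\mathcal{NP}$-complete.*

*Proof.* If $\|V\|\le\delta$ then $\delta I+V$ is positive semidefinite, so $\delta I+\mathcal C\subseteq\mathrm S(\mathcal C,-\delta)$. Conversely, let $X\in\mathrm S(\mathcal C,-\delta)$ and $x\ge0$. Lemma 3.3 with $Y=xx^{\mathsf T}$ gives $x^{\mathsf T}Xx\ge\delta\|x\|^2$. The complexity statement now follows from [13]. □

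The two outer sets also stay on the first level once we allow a fixed relative gap $\eta>0$. If $X\in\mathrm S(\mathcal C^*,\delta)$, then Lemma 3.5, applied to the nearest point of $\mathcal C^*$, gives a short certificate that $X\in\mathrm S(\mathcal C^*,(1+\eta)\delta)$. If $X\notin\mathrm S(\mathcal C,(1+\eta)\delta)$, then some $Z\in\mathcal C^*$ of norm one has $\langle X,Z\rangle<-(1+\eta)\delta$. Lemma 3.5 then gives a short $F\ge0$ with $\langle X,FF^{\mathsf T}\rangle<-\delta\|FF^{\mathsf T}\|$, which certifies that $X\notin\mathrm S(\mathcal C,\delta)$.

From now on, depth and DEPTH$_g$ always refer to the completely positive cone.

## 5 Upper Bounds for the Completely Positive Cone

**Theorem 5.1.** *For every constant $g>1$, the problem DEPTH$_g$ is in $\Pi_2^p$.*

*Proof.* Fix a rational $0<\eta\le g-1$. We accept $(X,\delta)$ if the following holds: for every $V\in\mathcal S^n$ with $\|V\|\le(1+\eta)\delta$ whose entries are multiples of $\eta\delta/(4n)$, there is an $F\ge0$, of the polynomial length given by Lemma 3.5, with $\|X+V-FF^{\mathsf T}\|\le\eta\delta/2$. This is a $\Pi_2^p$ condition, and yes-instances satisfy it.

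For a no-instance, Lemma 3.3 gives $Y\in\mathcal C$ with $\|Y\|=1$ and $\langle X,Y\rangle<\delta$. Let $V$ be obtained by rounding the entries of $-(1+\eta)\delta Y$ towards zero. Then $\langle X+V-FF^{\mathsf T},Y\rangle<-\frac34\eta\delta$ for all $F\ge0$, so the condition fails. □

We next show that polynomially many directions determine the depth up to a factor $O(\sqrt n)$. Let $\sigma=\lceil\sqrt n\rceil$, and let $\mathcal T$ consist of the matrices
$$I,\qquad \tfrac1\sigma E,\qquad \pm\tfrac12(e_ie^{\mathsf T}+ee_i^{\mathsf T}),\qquad \pm\tfrac\sigma2(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})\qquad(1\le i,j\le n).$$
Each of these has norm at most $\sigma$.

**Lemma 5.2.** *Every $Y\in\mathcal C$ satisfies $\|Y\|\le9\max\{\langle T,Y\rangle\mid T\in\mathcal T\}$.*

*Proof.* For $Y\neq0$ the maximum is positive, so we may scale it to one. Then
$$\operatorname{tr}Y\le1,\qquad e^{\mathsf T}Ye\le\sigma,\qquad|(Ye)_i|\le1,\qquad|Y_{ij}|\le1/\sigma .$$
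Put $\mu=\sigma^{-1/2}$ and $\theta=1/\mu-\mu\in[0,1/\mu]$. Let $\xi_1,\dots,\xi_n$ be independent random variables with mean zero and values in $\{-\mu,1/\mu\}$. They satisfy $\xi_i^2=1+\theta\xi_i$, so $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^3=\theta$.

Let $Z$ be the off-diagonal part of $Y$, and let $l_i=2\mu(Ye)_i+\theta Y_{ii}$. Since $\mu e+\xi\ge0$, we have
$$0\le(\mu e+\xi)^{\mathsf T}Y(\mu e+\xi)=\mu^2e^{\mathsf T}Ye+\operatorname{tr}Y+R,\qquad\text{where }R:=l^{\mathsf T}\xi+\xi^{\mathsf T}Z\xi .$$
Hence $R\ge-2$. We have $\mathbb ER=0$, and expanding the powers gives
$$s^2:=\mathbb ER^2=\|l\|^2+2\|Z\|^2,$$
$$\mathbb ER^3=\theta\sum_il_i^3+12\theta\sum_{i,j}l_iZ_{ij}^2+4\theta^2\sum_{i,j}Z_{ij}^3+6\,l^{\mathsf T}Zl+8\operatorname{tr}Z^3 .$$
As $|\theta l_i|\le3$ and $\theta^2|Z_{ij}|\le1$, the first three terms add up to at most $3\|l\|^2+40\|Z\|^2\le20s^2$. The last two add up to at most $6\|Z\|s^2\le3\sqrt2\,s^3$. Therefore
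$$0\le\mathbb E\big[(R+2)(R-\tfrac12s^2)^2\big]=\mathbb ER^3+2s^2-\tfrac12s^4\le22s^2+3\sqrt2\,s^3-\tfrac12s^4 .$$
This gives $\|Z\|\le s/\sqrt2\le3+\sqrt{31}<8.6$. The diagonal of $Y$ is nonnegative, so its norm is at most $\operatorname{tr}Y\le1$. Thus $\|Y\|<9$. □

**Theorem 5.3.** *For all $\delta>0$ we have*
$$\mathrm S(\mathcal C^*,-9\sigma\delta)\subseteq\{X\mid X-9\delta T\in\mathcal C^*\text{ for all }T\in\mathcal T\}\subseteq\mathrm S(\mathcal C^*,-\delta).$$
*For $g=10\lceil\sqrt n\rceil$, the problem DEPTH$_g$ is in $\mathcal{NP}$, and it is $\mathcal{NP}$-hard under Turing reductions.*

*Proof.* The first inclusion holds because $\|T\|\le\sigma$. The second follows from Lemmas 3.3 and 5.2.

A certificate consists of matrices $F_T\ge0$ with $\|X-10\delta T-F_TF_T^{\mathsf T}\|\le\delta/9$ for all $T\in\mathcal T$. Yes-instances have short certificates by Lemma 3.5. Conversely, suppose that a certificate exists, and let $Y\in\mathcal C$ have norm one. Choosing $T$ with $\langle T,Y\rangle\ge\frac19$ gives $\langle X,Y\rangle\ge\frac{10}9\delta-\frac19\delta=\delta$. Hence $X\in\mathrm S(\mathcal C^*,-\delta)$.

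For hardness, let $(X,\delta)$ be an instance of weak membership of $\mathcal C^*$, which is $\mathcal{NP}$-hard by [4]. We query DEPTH$_g$ on $\big(X+\frac{\delta}{3n^2}A_n,\ \frac{\delta}{3n^2g}\big)$. By Lemma 3.4, the answer yes implies $X\in\mathrm S(\mathcal C^*,\delta)$, and the answer no implies $X\notin\mathcal C^*$. □

## 6 An Embedding into the Completely Positive Cone

We will construct completely positive matrices as second moments of random nonnegative vectors which encode witnesses. A reduction has to write these moments down without knowing the witnesses. The first lemma of this section makes that possible, with only a linear increase in size.

**Definition 6.1.** Let $B\in\mathbb Z_{++}$ and $\emptyset\ne\Omega\subseteq\{-B,\dots,B\}^\nu$. Consider a Boolean circuit of fan-in at most two, with $\nu$ groups of $2B$ *principal* inputs and any number of *auxiliary* inputs. Values of the principal inputs *encode* $y$ if the $i$th group contains $B+y_i$ ones for each $i$.

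The circuit is a *description* of $\Omega$ if values of the principal inputs extend to an accepted input exactly when they encode an element of $\Omega$. Its *size* is its total number of inputs and gates.

For a vector $y$ we write $\hat y=(1,y)$.

**Lemma 6.2.** *From a description of $\Omega$ of size $s$ we can compute in polynomial time an integer $N=O(s)$, a rational copositive matrix $P\in\mathcal S^N$, matrices $L\in\mathbb Z^{(\nu+1)\times N}$ and $J\in\mathbb Q^{N\times(\nu+1)}$, and a rational linear map $\Lambda:\mathcal S^{\nu+1}\to\mathcal S^N$, with the following properties.*

1. *For each $y\in\Omega$ there is a random vector $z\in\{0,1\}^N$ which always satisfies $Lz=\hat y$ and $z^{\mathsf T}Pz=0$, and for which*
$$\mathbb Ez=J\hat y,\qquad\mathbb Ezz^{\mathsf T}=\Lambda(\hat y\hat y^{\mathsf T}).$$
2. *For each $z\in\mathbb R^N_+$ there are $z'\in\mathbb R^N_+$, $t\ge0$ and $y\in\Omega$ with $Lz'=t\hat y$ and $\|z-z'\|^2\le c_0N\,z^{\mathsf T}Pz$. Here $c_0$ is an absolute constant.*

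*Proof.* Introduce a *private* variable for each input and gate, and express the gates and acceptance by clauses. For each principal input add a *public* variable, and two clauses stating that it equals its private copy. By repeating private literals, we obtain a formula with $O(s)$ clauses of exactly three literals, at most one of which is public.

Identify the additive group of $\mathbb F_8$ with $\mathbb F_2^3$. We introduce $O(s)$ new variables, called *views*:

- For each variable $x$ of the formula there are four views $x^1,\dots,x^4\in\mathbb F_2$, called its *shares*. If $x$ is public, then $x^2,x^3,x^4$ can only take the value $0$.
- For each clause $C$ and each $j\in\{1,\dots,4\}$ there is a view $(a_C^j,\rho_C,r_C^1,\dots,r_C^4)\in\mathbb F_8^6$, with $\rho_C\ne0$ and $r_C^1+\dots+r_C^4=0$.
- For each clause $C$ there are two views $(q_C^1,q_C^2)$ and $(q_C^3,q_C^4)$ in $\mathbb F_8^2$.

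We impose the following conditions, each of which concerns two views at a time:

- (a) Each coordinate of $a_C^j$ equals the $j$th share of the variable in the corresponding literal of $C$, plus one if $j=1$ and that literal is negated.
- (b) The four views containing $\rho_C,r_C^1,\dots,r_C^4$ agree on these entries.
- (c) $q_C^j=\rho_Ca_C^j+r_C^j$.
- (d) $q_C^1+q_C^2+q_C^3+q_C^4\ne0$.

Suppose that all conditions hold, and put $x=x^1+\dots+x^4$ for each variable. Then $\sum_ja_C^j$ lists the truth values of the literals of $C$, and $\rho_C\sum_ja_C^j=\sum_jq_C^j\ne0$. So the formula is satisfied.

The vector $z$ has a coordinate $z_0$, and a coordinate $z_{\mathsf v,\alpha}$ for each view $\mathsf v$ and each of its values $\alpha$. Two of the latter coordinates *conflict* if they are different values of one view, or if together they violate a condition. Define $P$ by
$$z^{\mathsf T}Pz=\sum_{\mathsf v}\Big(z_0-\sum_\alpha z_{\mathsf v,\alpha}\Big)^2+\sum_{\{i,j\}\text{ conflict}}z_iz_j .$$
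This matrix is copositive. The first entry of $Lz$ is $z_0$. Its entry for the $i$th group is $\sum_xz_{x^1,1}-Bz_0$, where $x$ runs over the public variables of that group. We now prove the two properties.

1. First fix a satisfying assignment. Choose the shares of each private variable uniformly subject to their sum, and put $x^1=x$ for public $x$. Choose all $\rho_C$ and $(r_C^1,\dots,r_C^4)$ uniformly from their ranges, with all choices independent. Define the remaining entries by (a) and (c), so that (d) holds. Let $z_0=1$, and let the rest of $z$ indicate the values of the views.

   Each view involves at most one public variable, and only shares with superscripts in a set of the form $\{j\}$, $\{1,2\}$ or $\{3,4\}$. Consider two views. If together they involve at most three superscripts, then the private shares involved are independent uniform bits. Otherwise the views are $(q_C^1,q_C^2)$ and $(q_{C'}^3,q_{C'}^4)$. For $C\ne C'$ these are jointly uniform on $\mathbb F_8^4$. For $C=C'$ they are uniform on the quadruples with nonzero sum.

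   Hence each entry of $\mathbb Ez$ is an affine function of at most one public bit, and each entry of $\mathbb Ezz^{\mathsf T}$ is a multilinear function of at most two. These functions do not depend on the assignment, and each can be computed by an enumeration of constant size.

   Now let $y\in\Omega$. Independently in each group $i$, set a uniformly random set of $B+y_i$ public bits to one. Extend this to a satisfying assignment and proceed as above. A bit in group $i$ has mean $(B+y_i)/(2B)$, and the product of two different bits of this group has mean
   $$\frac{(B+y_i)(B+y_i-1)}{2B(2B-1)}.$$
   So the entries of $\mathbb Ez$ and $\mathbb Ezz^{\mathsf T}$ are explicit polynomials in $y$, of degree at most one and two respectively. They define $J$ and $\Lambda$.

2. Let $\zeta=\sqrt{z^{\mathsf T}Pz}$, and let the constant $c$ bound the number of values of a view. If $z_0\le2c\zeta$, then all entries of $z$ are at most $(2c+1)\zeta$, and we take $z'=0$ and $t=0$.

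   Otherwise, select a largest coordinate in each view. It is at least $(z_0-\zeta)/c>\zeta$. Conflicting coordinates have product at most $\zeta^2$. Therefore the selected values satisfy all conditions, and every unselected coordinate of a view is at most $\zeta$. It follows that each selected coordinate is within $c\zeta$ of $z_0$. Let $z'$ have the entry $z_0$ in position $0$ and in the selected positions, and zeros elsewhere. Then $Lz'=z_0\hat y$ for some $y\in\Omega$.

   In both cases the inequality holds with $c_0=(2c+1)^2$. □

We now use this lemma to transfer depth from a polytope of matrices to the completely positive cone.

**Theorem 6.3.** *Let $\mathcal R$ be a set of pairs $(f,h)$ of vectors in $\{-B,\dots,B\}^d$, given by a description of size $s$, and let*
$$\mathcal Q=\operatorname{conv}\big(\{0\}\cup\{fh^{\mathsf T}\mid(f,h)\in\mathcal R\}\big).$$
*Let $M\in\mathcal Q$, $\gamma\in(0,\frac1{4d}]$ and $\eta\in(0,1]$ be rational. Then we can compute in polynomial time a rational matrix $X$ in the interior of $\mathcal C^*$, of order $O(s)$, such that the following hold.*

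1. *If $M+U\in\mathcal Q$ for all $U\in\mathbb R^{d\times d}$ with $\|U\|\le2\gamma$, then the depth of $X$ is at least $\gamma$.*
2. *If $\|v\|=1$ and $(v^{\mathsf T}f)(v^{\mathsf T}h)\ge0$ for all $(f,h)\in\mathcal R$, then the depth of $X$ is at most $v^{\mathsf T}Mv+\eta$.*

*Proof.* Let $\Omega$ consist of the vectors $y=(b,f,h)$, with $f,h\in\{-B,\dots,B\}^d$, for which either

- $b=1$ and $f=h$, or
- $b=0$ and at least one of $f=0$, $h=0$, $(f,h)\in\mathcal R$, $(-f,-h)\in\mathcal R$ holds.

The ones in a group can be counted with $O(B)$ gates, complementing a group negates the encoded number, and $s\ge4Bd$. So $\Omega$ has a description of size $O(s)$. We apply Lemma 6.2 to it and put $n=d+N$. The rest of the proof has three steps.

*Step 1: a matrix whose leading block can be perturbed.* Call $V\in\mathcal S^d$ *admissible* if $\|V\|\le\gamma$ and $M+I-(I+V)^{-1}\in\mathcal Q$. The zero matrix is admissible. By diagonalising $V$, we see that $\|V\|\le\gamma$ implies $\|I-(I+V)^{-1}\|\le2\gamma$. Thus, under the hypothesis of part 1, every $V\in\mathcal S^d$ with $\|V\|\le\gamma$ is admissible.

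Fix an admissible $V$ and put $Z=(I+V)^{-1}$. Since $2\gamma\sqrt d\le\frac12$, the matrix $Z$ is diagonally dominant, with entries of absolute value at most $2$. Every diagonally dominant matrix is a nonnegative combination of matrices $ff^{\mathsf T}$, with $f$ of the form $e_i$ or $e_i\pm e_j$, whose total weight is at most the trace. We use this to build a finite list of points $(x,b,f,h)$ with nonnegative weights. Square brackets will denote weighted sums over the list.

- (i) Take points $((I+V)f,1,f,f)$, with $f$ of the above form, whose weighted sum of $ff^{\mathsf T}$ is $Z$. Add the point $(0,1,0,0)$ to make their total weight exactly $2d$.
- (ii) Take points $(0,0,f,h)$ with $(f,h)\in\mathcal R$, of total weight at most one, whose weighted sum of $fh^{\mathsf T}$ is $M+I-Z$.
- (iii) So far $[ff^{\mathsf T}]$ and $[hh^{\mathsf T}]$ are positive semidefinite, with entries of absolute value at most $B^2+2$. For $\tau=d(B^2+2)$, their differences from $\tau I$ are therefore diagonally dominant. Add points $(0,0,f,0)$ and $(0,0,0,h)$, of total weight at most $2d\tau$, to make both sums equal to $\tau I$.
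- (iv) Add the point $(0,0,0,0)$ to make the total weight exactly $2d+1+2d\tau$.

Finally, split the weight of each point equally between $(x,b,f,h)$ and $(-x,b,-f,-h)$. Every point has $y=(b,f,h)\in\Omega$. The sums of $x,f,h,bx,bf,bh$ all vanish, we have $[b]=[b^2]=2d$, and
$$[ff^{\mathsf T}]=[hh^{\mathsf T}]=\tau I,\quad[fh^{\mathsf T}]=M+I,\quad[xf^{\mathsf T}]=[xh^{\mathsf T}]=I,\quad[xx^{\mathsf T}]=I+V.\tag{1}$$

In (i) we have $|x_i|\le1+\sqrt2\gamma\le2$, and all other points have $x=0$. Hence $u:=x+2be$ is always nonnegative, and $[uu^{\mathsf T}]=I+V+8dE$. The matrices $G=[\hat y\hat y^{\mathsf T}]$ and $H=[u\hat y^{\mathsf T}]$ do not depend on $V$, and we can write them down from the values above without finding the list. Define
$$X_0=\begin{pmatrix}I+8dE&HJ^{\mathsf T}\\JH^{\mathsf T}&\Lambda(G)\end{pmatrix}.$$
For each point, let $z$ be the random vector of Lemma 6.2(1), and let $w=(u,z)\ge0$. Then
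$$X_0+(V\oplus0)=[\,\mathbb Eww^{\mathsf T}\,]\in\mathcal C^*\qquad\text{for every admissible }V.\tag{2}$$

*Step 2: a copositive matrix.* For an arbitrary $w=(u,z)\in\mathbb R^d\times\mathbb R^N$, write $Lz=(t,b,f,h)$ and $x=u-2be$. For a unit vector $v$, let $Y_0\in\mathcal S^n$ be the matrix of the quadratic form
$$\Phi(w)=(v^{\mathsf T}x-v^{\mathsf T}f)(v^{\mathsf T}x-v^{\mathsf T}h)+2Bd\,(t-b)\,e^{\mathsf T}u .$$
Its leading $d\times d$ block is $vv^{\mathsf T}$. From the coefficients of $\Phi$ we can compute an integer $\kappa$ which bounds $\|Y_0\|$ for all unit vectors $v$. We take $\kappa$ to be also at least $c_0N$, $\|P\|$, $\operatorname{tr}X_0$ and $3n^2$, and we put $\eta_1=\eta/(2\kappa)$.

Now let $v$ be as in part 2. We claim that $\Phi(u,z)\ge0$ whenever $u\ge0$ and $Lz=t\hat y$ with $t\ge0$ and $y\in\Omega$. For $t=0$ we have $\Phi=(v^{\mathsf T}u)^2$, so by homogeneity we may assume that $t=1$. If $b=1$, then $f=h$ and $\Phi$ is a square. If $b=0$, then $x=u$ and $(v^{\mathsf T}f)(v^{\mathsf T}h)\ge0$. The cross term $(v^{\mathsf T}u)(v^{\mathsf T}f+v^{\mathsf T}h)$ is at most $2Bd\,e^{\mathsf T}u$, and the claim follows.

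For any $w=(u,z)\ge0$, take $z'$ from Lemma 6.2(2) and put $\Delta=(0,z-z')$. By the claim $\Phi(w-\Delta)\ge0$, and therefore
$$\Phi(w)\ge-2\kappa\|w\|\|\Delta\|-\kappa\|\Delta\|^2\ge-\eta_1\|w\|^2-\frac{2\kappa^2}{\eta_1}\|\Delta\|^2\ge-\eta_1\|w\|^2-\frac{2\kappa^3}{\eta_1}z^{\mathsf T}Pz .$$
This shows that
$$Y:=Y_0+\eta_1I+\frac{2\kappa^3}{\eta_1}(0\oplus P)$$
is copositive. Its norm is at most $4\kappa^4/\eta_1$.

We evaluate $\langle X_0,Y\rangle$ using (2) with $V=0$. The vectors $w$ appearing there satisfy $z^{\mathsf T}Pz=0$ and $(t-b)u=0$. By (1),
$$\langle X_0,Y\rangle=1-1-1+(1+v^{\mathsf T}Mv)+\eta_1\operatorname{tr}X_0\le v^{\mathsf T}Mv+\tfrac12\eta.\tag{3}$$

*Step 3: the remaining entries.* Let $\eta_2=\eta\eta_1/(8\kappa^5)$, and define
$$D=I_d\oplus\eta_2^{-1}I_N,\qquad X=D(X_0+\eta_2A_n)D .$$
This matrix is computable in polynomial time. Congruence by $D$ is an automorphism of both cones, so $X$ is in the interior of $\mathcal C^*$ by (2) and Lemma 3.4.

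For part 1, let $W\in\mathcal S^n$ with $\|W\|\le\gamma$, and let $V$ be its leading block. Then $D^{-1}WD^{-1}=(V\oplus0)+W'$ with $\|W'\|\le\eta_2$. Hence
$$D^{-1}(X+W)D^{-1}=\big(X_0+(V\oplus0)\big)+\big(\eta_2A_n+W'\big),$$
which is completely positive by (2) and Lemma 3.4.

For part 2, the copositive matrix $Y'=D^{-1}YD^{-1}$ has leading block $vv^{\mathsf T}+\eta_1I$, so $\|Y'\|\ge1$. By Lemma 3.3 and (3), the depth of $X$ is at most
$$\langle X,Y'\rangle=\langle X_0,Y\rangle+\eta_2\langle A_n,Y\rangle\le v^{\mathsf T}Mv+\eta.\qquad\square$$

## 7 Hardness for the Completely Positive Cone

We need the list decoding algorithm for Reed–Solomon codes of Guruswami and Sudan (1999) [10], which improves that of Sudan (1997) [15].

**Theorem 7.1 ([10]).** *Given a prime $p$, an integer $1\le m<p$ and a set $S\subseteq\mathbb F_p^2$, one can list in time polynomial in $p$ all polynomials over $\mathbb F_p$ of degree at most $m$ whose graphs contain more than $\sqrt{m|S|}$ points of $S$.*

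Fix an integer $k\ge2$. Let $\varphi(a,w)$ be a Boolean formula with $a\in\{0,1\}^m$, $m\ge1$, and with encoding length $\ell\ge m$. Call $a$ *good* if $\varphi(a,w)$ holds for some $w$, and *bad* otherwise. It is $\Pi_2^p$-complete to decide whether every $a$ is good.

Choose a prime $p$ with $\ell^k\le p\le2\ell^k$. By padding $\varphi$ we may assume that $\ell$ exceeds any given constant, and in particular that $\ell\ge1+2\ln p$. Let $\Gamma_a\subseteq\mathbb F_p^2$ be the graph of the polynomial $a_1+a_2t+\dots+a_mt^{m-1}$. We call $S\subseteq\mathbb F_p^2$ *safe* if every $a$ with $|S\cap\Gamma_a|>\sqrt{m|S|}$ is good.

Let $\mathcal W$ be the set of words of length at most $k$ over the alphabet $\mathbb F_p^2$, including the empty word $\emptyset$. We put $d=|\mathcal W|\le2p^{2k}$ and index the coordinates of $\mathbb R^d$ by $\mathcal W$. Let $\mathcal G$ consist of all unit vectors $e_\beta$, together with the vectors
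$$f_{\beta,S}=\big\lfloor\sqrt{m|S|}\big\rfloor e_\beta-\sum_{\pi\in S}e_{\beta\pi}\qquad(|\beta|<k,\ S\text{ nonempty and safe}).$$
We will apply Theorem 6.3 with $\mathcal R=\mathcal G\times\mathcal G$ and $B=p^2$.

Each vector in $\mathcal G$ needs only one run of the decoder, on an input whose size does not involve the exponent $k$. This is why the cost of decoding will not affect the exponent in our result.

**Lemma 7.2.** *There is an absolute constant $c_1$ such that, for fixed $k\ge c_1$, a description of $\mathcal R$ of size $O(p^{2k+2})$ can be computed in time polynomial in $\ell$.*

*Proof.* It suffices to describe $\mathcal G$. The auxiliary inputs specify the type of the vector, the word $\beta$ by one indicator bit for each word, the set $S$, and a list of witnesses. That exactly one word is selected, of a permitted length, is checked with $O(d)$ gates.

The circuit runs the algorithm of Theorem 7.1 on $S$, and checks a witness for each listed polynomial that comes from some $a\in\{0,1\}^m$. It also computes $\lfloor\sqrt{m|S|}\rfloor$. Since $\ell\le p$, all of this takes $O(p^{c_1})$ gates and inputs, for a constant $c_1$ independent of $k$.

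Each coordinate of the vector is now determined by this integer, the type, two indicator bits and one bit of $S$. Comparing it with its group of principal inputs takes $O(B)$ gates. The total size is $O(dB+p^{c_1})=O(p^{2k+2})$. □

**Lemma 7.3.** *If some $a$ is bad, then there is a unit vector $v$ with $v_\emptyset^2\le p^{-k}$ and $v^{\mathsf T}f\ge0$ for all $f\in\mathcal G$.*

*Proof.* Let $\bar v_\beta=1$ if all letters of $\beta$ lie in $\Gamma_a$, and $\bar v_\beta=0$ otherwise. As $a$ is bad, every safe $S$ satisfies
$$\bar v^{\mathsf T}f_{\beta,S}=\bar v_\beta\Big(\big\lfloor\sqrt{m|S|}\big\rfloor-|S\cap\Gamma_a|\Big)\ge0 .$$
Since $\bar v\ge0$, $\bar v_\emptyset=1$ and $\|\bar v\|^2\ge p^k$, we can take $v=\bar v/\|\bar v\|$. □

**Lemma 7.4.** *Suppose that every $a$ is good, and let $\rho=(k+1)p$. Then for all $U\in\mathbb R^{d\times d}$ we have*
$$\rho^2\|U\|\,e_\emptyset e_\emptyset^{\mathsf T}+U\in\operatorname{cone}\{fh^{\mathsf T}\mid f,h\in\mathcal G\}.$$

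*Proof.* In this case every set is safe. We first show that, for $|\beta|<k$ and any real vector $x$ indexed by $\mathbb F_p^2$,
$$\ell\|x\|e_\beta+\sum_\pi x_\pi e_{\beta\pi}\in\operatorname{cone}\mathcal G.\tag{4}$$
Let $\lambda_1\ge\dots\ge\lambda_{p^2}$ be the numbers $|x_\pi|$ in decreasing order, and put $\lambda_{p^2+1}=0$. Let $S_j$ consist of the first $j$ points in this order. The vector $\sum_j(\lambda_j-\lambda_{j+1})f_{\beta,S_j}$ has the entry $-|x_\pi|$ at $\beta\pi$. By the Cauchy–Schwarz inequality, its entry at $\beta$ is at most
$$\sqrt m\sum_j\lambda_j\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt m\,\|x\|\Big(\sum_{j\le p^2}\frac1j\Big)^{1/2}\le\sqrt{m(1+2\ln p)}\,\|x\|\le\ell\|x\|.$$
Adding nonnegative multiples of unit vectors gives (4).

Next let $u$ be supported on the words of length $j$. We claim that $\ell^j\|u\|e_\emptyset+u\in\operatorname{cone}\mathcal G$, which is clear for $j=0$. For $j\ge1$, summing (4) over all $\beta$ of length $j-1$ gives $u+u'\in\operatorname{cone}\mathcal G$, where $u'$ is supported on the words of length $j-1$ and $\|u'\|=\ell\|u\|$. The claim follows by applying the induction hypothesis to $-u'$.

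Splitting an arbitrary vector by word length, and using $\ell^k\le p$, we obtain
$$\rho\|u\|e_\emptyset+u\in\operatorname{cone}\mathcal G\qquad\text{for all }u\in\mathbb R^d.\tag{5}$$

Finally, write $U=\sum_\beta e_\beta u_\beta^{\mathsf T}$ and define $r\in\mathbb R^d$ by $r_\beta=\rho\|u_\beta\|$. Then $\|r\|=\rho\|U\|$, and
$$\rho^2\|U\|e_\emptyset e_\emptyset^{\mathsf T}+U=\big(\rho\|r\|e_\emptyset-r\big)e_\emptyset^{\mathsf T}+\sum_\beta e_\beta\big(\rho\|u_\beta\|e_\emptyset+u_\beta\big)^{\mathsf T}.$$
By (5), every term on the right lies in the required cone. □

We can now prove our main result.

**Theorem 7.5.** *For the completely positive cone the following hold.*

1. *Let $g=n^{1/2-\varepsilon}$ for a fixed $0<\varepsilon<\frac12$, or let $g>1$ be a constant. Then DEPTH$_g$ is $\Pi_2^p$-complete under many-one reductions. It remains hard when $X$ is promised to lie in the interior of $\mathcal C^*$.*
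2. *For $g=10\lceil\sqrt n\rceil$, the problem DEPTH$_g$ is in $\mathcal{NP}$. Hence it is not $\Pi_2^p$-hard under many-one reductions unless the polynomial hierarchy collapses to $\mathcal{NP}$.*

*Proof.* Part 2 follows from Theorem 5.3. Membership of $\Pi_2^p$ in part 1 follows from Theorem 5.1, as $n^{1/2-\varepsilon}\ge2^{1/2-\varepsilon}>1$ for $n\ge2$ and the case $n=1$ is trivial.

For hardness, fix $k\ge\max\{c_1,2/\varepsilon\}$. Define $\omega\in\mathbb R^d$ by $\omega_\beta=(2p^2)^{k-|\beta|}$. Then $\omega^{\mathsf T}e_\beta\ge1$ and $\omega^{\mathsf T}f_{\beta,S}\ge\frac12\omega_\beta\ge1$. So whenever a matrix $Z$ is a nonnegative combination of matrices $fh^{\mathsf T}$ with $f,h\in\mathcal G$, the total weight is at most $\omega^{\mathsf T}Z\omega\le\|\omega\|^2\|Z\|$. In particular, such a $Z$ lies in $\mathcal Q$ if $\|Z\|\le\|\omega\|^{-2}$. We set
$$\gamma=\frac1{4\rho^2\|\omega\|^2},\qquad M=2\rho^2\gamma\,e_\emptyset e_\emptyset^{\mathsf T},\qquad\eta=\frac{2\rho^2\gamma}{p^k},\qquad\delta=\frac{5\rho^2\gamma}{p^k}.$$
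We have $M\in\mathcal Q$ and $\eta\le1$, and $\gamma\le1/(4d)$ because $\|\omega\|^2\ge d$. By Lemma 7.2 and Theorem 6.3, we can compute in time polynomial in $\ell$ the corresponding matrix $X$ in the interior of $\mathcal C^*$. Its order is $n=O(p^{2k+2})$.

Suppose that some $a$ is bad. By Lemma 7.3 and Theorem 6.3(2), the depth of $X$ is at most $2\rho^2\gamma p^{-k}+\eta<\delta$. So $(X,\delta)$ is a no-instance.

Suppose that every $a$ is good, and let $\|U\|\le2\gamma$. By Lemma 7.4, the matrix $M+U$ is a nonnegative combination of matrices $fh^{\mathsf T}$ with $f,h\in\mathcal G$. Its norm is at most $4\rho^2\gamma=\|\omega\|^{-2}$, so it lies in $\mathcal Q$. By Theorem 6.3(1), the depth of $X$ is at least
$$\gamma=\frac{p^{k-2}}{5(k+1)^2}\,\delta .$$
On the other hand, $n^{1/2-\varepsilon}=O\big(p^{(k+1)(1-2\varepsilon)}\big)=O(p^{k-3})$. For sufficiently large $\ell$, the pair $(X,\delta)$ is therefore a yes-instance.

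The same reduction, with $\varepsilon=\frac14$, works for every constant $g$, since $\gamma/\delta$ tends to infinity with $\ell$. □

**Corollary 7.6.** *Fix $0<\varepsilon<\frac12$. Suppose that a polynomial time algorithm, using arbitrary weak membership oracles for $\mathcal C$ and $\mathcal C^*$, approximates the depth of matrices in the interior of $\mathcal C^*$ within a factor $n^{1/2-\varepsilon}$. Then the polynomial hierarchy collapses to $\mathcal P^{\mathcal{NP}}$.*

*Proof.* An $\mathcal{NP}$ oracle decides membership of $\mathcal C$ by [13]. It also decides whether some short $F\ge0$ satisfies $\|X-FF^{\mathsf T}\|\le\delta$, which by Lemma 3.5 solves weak membership of $\mathcal C^*$. Theorem 7.5 then gives $\Pi_2^p\subseteq\mathcal P^{\mathcal{NP}}$. □

With the same oracles, depth in the copositive cone can be approximated to any accuracy by Theorem 4.1 and bisection. So the equivalence of the two cones under weak membership does not extend to their inner sets, unless the hierarchy collapses.

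Two questions remain open. We have determined the critical exponent, but not the complexity for factors such as $\sqrt n/\log n$, or $c\sqrt n$ with a small constant $c$. Also, Theorem 7.5 shows that the exact problem DEPTH$_1$ is $\Pi_2^p$-hard, but the proof of Theorem 5.1 needs a gap. We do not know whether the exact problem lies in the polynomial hierarchy.
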